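\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\mathrm{diff}}
\newcommand{\imp}{\mathrm{imp}}
\newcommand{\cons}{\mathrm{cons}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of observer convergence for persistently\\
determinable switched linear differential-algebraic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

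\begin{abstract}
State estimation is considered for switched linear differential-algebraic
equations (DAEs) with regular modes and known, non-accumulating switching times.
Tanwani and Trenn showed that a suitably reset copy of the system converges to
the true state, provided that determinability intervals recur indefinitely and
that the locally observable components are estimated with sufficiently small
relative errors. We give a short, self-contained proof of this theorem, under the
same hypotheses and for the same observer, with a misprint in one formula
corrected. The estimation error is a superposition of responses to the initial
error and to the individual local errors. Each response ends in finite time, and a
single summation then gives convergence. The argument is the same whether the
determinability intervals overlap, touch or leave gaps.
\end{abstract}

\section{Introduction}

Switched differential-algebraic equations (DAEs) describe systems, such as
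circuits with ideal switches, in which a switch changes the algebraic constraints
along with the dynamics. The systems in this note have the form
\begin{equation}\label{eq:sys}
  E_\sigma\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x
\end{equation}
on $(t_0,\infty)$, with an $n$-dimensional state $x$. The input $u$ and the
switching signal $\sigma$ are known, and the output $y$ is measured. Switches
occur at times $t_1<t_2<\cdots$ with $t_k\to\infty$. We write $(E_k,A_k,B_k,C_k)$
for the mode that is active on $[t_k,t_{k+1})$ and put $\tau_k:=t_{k+1}-t_k$. Every
mode is assumed to be \emph{regular}: $E_k$ and $A_k$ are square and
$\det(sE_k-A_k)\not\equiv0$.

It may happen that no single mode is observable, while the output over several
switches still determines the current state. An observer for such a system has to
collect partial information from successive modes. For switched ordinary
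differential equations (ODEs), this was done by \citet{TSL13}. In a switched DAE,
the algebraic constraints and the Dirac impulses in the output carry further
information. After a first design in \citep{TT13}, \citet{TT17} proposed an
observer that runs a copy of \eqref{eq:sys} and resets it at the end of each of a
sequence of determinability intervals, which we call \emph{windows}. Their main
result \citep[Thm.~3]{TT17} says that the estimate converges if the local
estimates that feed the resets are accurate enough. The windows may overlap or
leave gaps, and no uniform bound is imposed on their lengths or on the modes.

Later work has moved in other directions. \citet{TT19} weaken determinability to
interval-wise detectability, but they use a different reset, a partition of the
time axis into consecutive windows, and uniformity assumptions. \citet{SK26}
obtain convergence from a contraction over each switching cycle, for a
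time-invariant ODE with two alternating outputs. Neither result contains the
theorem of \citet{TT17}, and we know of no proof of that theorem other than the
original one. The purpose of this note is to give a simpler proof.

\section{Contribution and Layout}

The original proof writes the reset in closed form and bounds the error after a
reset in terms of earlier errors. The resulting recursive inequality is analyzed
for adjacent windows, then for sliding windows, and then in general. The last two
cases rest on a lemma about sequences dominated by moving averages of varying
length. A further restriction of the tolerances controls the error between resets.

We treat the local estimation errors as free inputs instead. The observer error
depends linearly on them, and \emph{any single one is forgotten in finite time},
because a window that starts after it sees exact data. Each local error therefore
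has a finite total effect. We choose its tolerance so that this effect is at most
half the size of the observer error on the switching interval where it was made.
Adding up these bounds proves the theorem. The closed form of the reset, the case
distinction, the averaging lemma and the separate treatment of times between
resets are all unnecessary.

The tools are classical. With exact data the observer is a deadbeat observer; see
\citet{Tuna10} for a construction of such observers by intersecting sets. The
summation is an $\ell^1$ form of the small-gain argument \citep{Zames66,DV75}. The
observer and the two algebraic facts behind it, Lemmas~\ref{lem:det}
and~\ref{lem:exact} below, are due to \citet{TT17}. We prove both lemmas in full,
by condensed versions of their arguments. Our contribution is the convergence
argument.

Section~\ref{sec:prelim} recalls the solution formula for one mode.
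Sections~\ref{sec:det} and~\ref{sec:rec} contain the two lemmas.
Section~\ref{sec:obs} defines the observer and proves the theorem.
Appendix~\ref{app:same} translates our notation into that of \citet{TT17} and
corrects a misprinted formula there. The proof does not depend on the appendix.

\section{Preliminaries}\label{sec:prelim}

The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and
$[M_1/M_2]$ is $M_1$ stacked on $M_2$. An orthonormal basis of a subspace is
written as a matrix, which has no columns if the subspace is $\{0\}$.

Solutions of \eqref{eq:sys} are piecewise-smooth distributions in the sense of
\citet{Trenn09}. Such a distribution $x$ has one-sided values $x(t^\pm)$ and an
impulsive part $x[t]$, which is a finite combination of the Dirac impulse
$\delta_t$ and its derivatives. By regularity, there are invertible matrices
$S_k,T_k$ with
\[
  S_kE_kT_k=\diag(I,N_k),\qquad S_kA_kT_k=\diag(J_k,I),
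\]
where $N_k$ is nilpotent. This is the quasi-Weierstra\ss{} form \citep{BIT12}. Put
\[
  \Pi_k:=T_k\diag(I,0)T_k^{-1},\quad
  A_k^\diff:=T_k\diag(J_k,0)T_k^{-1},\quad
  E_k^\imp:=T_k\diag(0,N_k)T_k^{-1}.
\]
The consistency space $\fC_k:=\im\Pi_k$ is invariant under $A_k^\diff$. For any
given value $e(t_k^-)=v$, the unique solution of $E_k\dot e=A_ke$ on
$[t_k,t_{k+1})$ is \citep{Trenn09,TT10}
\begin{equation}\label{eq:sol}
  e(t)=\me^{A_k^\diff(t-t_k)}\Pi_kv\quad(t_k<t<t_{k+1}),\qquad
  e[t_k]=-\sum_{j=0}^{n-2}(E_k^\imp)^{j+1}v\,\delta_{t_k}^{(j)}.
\end{equation}
To see this, let $f$ equal $e$ from $t_k$ on and zero before, so that
$E_k\dot f-A_kf=E_kv\,\delta_{t_k}$. In quasi-Weierstra\ss{} coordinates this
splits into $\dot f_1-J_kf_1=v_1\delta_{t_k}$ and
$(I-N_k\frac{d}{dt})f_2=-N_kv_2\delta_{t_k}$, and the last operator is inverted by
a finite geometric series. The same splitting shows that every solution on the
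open interval $(t_k,t_{k+1})$ is given by the first formula in \eqref{eq:sol} for
some $v$. We write
\[
  \Phi_k:=\me^{A_k^\diff\tau_k}\Pi_k
\]
for the transition matrix from $t_k^-$ to $t_{k+1}^-$.

\section{A Determinability Condition}\label{sec:det}

\begin{Definition}[Determinability]
Let $0\le q<p$. System \eqref{eq:sys} is \emph{$(t_q,t_p]$-determinable} if any two
solutions on $(t_q,\infty)$ that have the same input, and the same output on
$(t_q,t_p]$, coincide on $(t_p,\infty)$. Equality of the outputs includes their
impulsive parts.
\end{Definition}

The smooth and the impulsive output of a mode are described by the matrices
\begin{align*}
  O_k^\diff&:=[C_k\Pi_k\,/\,C_k\Pi_kA_k^\diff\,/\cdots/\,C_k\Pi_k(A_k^\diff)^{n-1}],\\
  O_k^\imp&:=[C_kE_k^\imp\,/\,C_k(E_k^\imp)^2\,/\cdots/\,C_k(E_k^\imp)^{n-1}].
\end{align*}
For $k\ge1$, the locally unobservable space at $t_k$ is
$\cW_k:=\fC_{k-1}\cap\ker O_{k-1}^\diff\cap\ker O_k^\imp$. These spaces are
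accumulated from $t_q$ onwards by
\begin{equation}\label{eq:Q}
  \cQ_q^{q+1}:=\cW_{q+1},\qquad
  \cQ_q^k:=\cW_k\cap\Phi_{k-1}\cQ_q^{k-1}\quad(k>q+1).
\end{equation}

\begin{Lemma}\label{lem:det}
If \eqref{eq:sys} is $(t_q,t_p]$-determinable, then $\cQ_q^p\subseteq\ker\Pi_p$.
\end{Lemma}

\begin{proof}
Let $v_p\in\cQ_q^p$. Reading \eqref{eq:Q} backwards gives vectors $v_k\in\cW_k$,
$q<k\le p$, with $v_{k+1}=\Phi_kv_k$ for $k<p$. Since $v_{q+1}\in\fC_q$, formula
\eqref{eq:sol} provides a solution $e$ on $(t_q,\infty)$ with zero input and
$e(t_k^-)=v_k$ for $q<k\le p$. For these $k$, its output vanishes on
$(t_{k-1},t_k)$, by $O_{k-1}^\diff v_k=0$ and the Cayley--Hamilton theorem. It has
no impulse at $t_k$, because $O_k^\imp v_k=0$. Comparison with the zero solution
yields $\Pi_pv_p=e(t_p^+)=0$.
\end{proof}

\section{Reconstructing the State over a Window}\label{sec:rec}

Let $Z_k$ be an orthonormal basis of $\cW_k^\perp$, and fix a window $(t_q,t_p]$.
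Put $P_q^{q+1}:=Z_{q+1}$. For $q+1<k\le p$, let $P_q^k$ and $\Theta_q^{k-1}$ be
orthonormal bases of $(\cQ_q^k)^\perp$ and $(\Phi_{k-1}\cQ_q^{k-1})^\perp$. Taking
orthogonal complements in \eqref{eq:Q} shows that
\[
  P_q^k=[Z_k,\ \Theta_q^{k-1}]\,U_q^k
\]
for some matrix $U_q^k$, and we fix any such matrix. Given data
$\widehat z_{q+1},\dots,\widehat z_p$ and earlier corrections
$\xi_{q+1},\dots,\xi_{p-1}$, compute
\begin{equation}\label{eq:rec}
  r_{q+1}:=Z_{q+1}\widehat z_{q+1},\qquad
  r_k:=P_q^k(U_q^k)^\top
  \begin{bmatrix}\widehat z_k\\
  (\Theta_q^{k-1})^\top\Phi_{k-1}(r_{k-1}-\xi_{k-1})\end{bmatrix}
  \quad(q+1<k\le p).
\end{equation}
The result $r_p$ is a linear function of these data and corrections, which we
denote by $\cR_q^p(\widehat z,\xi)$.

\begin{Lemma}\label{lem:exact}
Suppose that $v_k=\Phi_{k-1}(v_{k-1}-\xi_{k-1})$ for $q+1<k\le p$, and that
$\widehat z_k=Z_k^\top v_k$ for $q<k\le p$. Then
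$v_p-\cR_q^p(\widehat z,\xi)\in\cQ_q^p$.
\end{Lemma}

\begin{proof}
We show by induction that $r_k=P_q^k(P_q^k)^\top v_k$, so that
$v_k-r_k\in\cQ_q^k$. For $k=q+1$ this holds by definition. If it holds for $k-1$,
then $v_k$ and $\Phi_{k-1}(r_{k-1}-\xi_{k-1})$ differ by
$\Phi_{k-1}(v_{k-1}-r_{k-1})\in\Phi_{k-1}\cQ_q^{k-1}$, which
$(\Theta_q^{k-1})^\top$ annihilates. Hence
$r_k=P_q^k(U_q^k)^\top[Z_k,\ \Theta_q^{k-1}]^\top v_k=P_q^k(P_q^k)^\top v_k$.
\end{proof}

\section{Design of the State Estimator}\label{sec:obs}

The estimate $\widehat x$ equals $\widehat x_k$ on $[t_k,t_{k+1})$, where
$\widehat x_k$ is a copy of the system started at $t_k$:
\begin{equation}\label{eq:obs}
  E_\sigma\dot{\widehat x}_k=A_\sigma\widehat x_k+B_\sigma u,\qquad
  \widehat x_k(t_k^-)=\widehat x_{k-1}(t_k^-)-\xi_k\quad(k\ge1).
\end{equation}
The value $\widehat x_0(t_0^-)$ is arbitrary, and the corrections $\xi_k$ are
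specified in Theorem~\ref{thm:main}. The input cancels in the error
$e:=\widehat x-x$. By \eqref{eq:sol}, $e$ takes values in $\fC_k$ on
$(t_k,t_{k+1})$ and satisfies
\begin{equation}\label{eq:err}
\begin{aligned}
  e(t)&=\me^{A_k^\diff(t-t_k)}e(t_k^+)&&(t_k<t<t_{k+1},\ k\ge0),\\
  e(t_k^+)&=\Pi_k\bigl(e(t_k^-)-\xi_k\bigr)&&(k\ge1).
\end{aligned}
\end{equation}

\subsection{Local Components and their Estimates}\label{sec:local}

Let $Z_{k-1}^\diff$ be an orthonormal basis of $(\ker O_{k-1}^\diff)^\perp$. The
output on $(t_{k-1},t_k]$ gives access to two vectors,
\[
  z_k^\diff:=(Z_{k-1}^\diff)^\top e(t_k^-),\qquad \eta_k:=-O_k^\imp e(t_k^-).
\]
The first is the part of the error that is observable from the smooth output
error. The second lists the coefficients of the impulsive output error
$C_k\widehat x_{k-1}[t_k]-y[t_k]$, which is formed by running the uncorrected copy
across $t_k$. Estimates $\widehat z_k^\diff$ and $\widehat\eta_k$ may be obtained by
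any method. They \emph{meet the tolerance} $\eps_k$ if
\begin{align}
  |\widehat z_k^\diff-z_k^\diff|
     &\le\eps_k\,|(Z_{k-1}^\diff)^\top e(t_{k-1}^+)|,\tag{EP-1}\label{ep1}\\
  |\widehat\eta_k-\eta_k|&\le\eps_k\,|\eta_k|.\tag{EP-2}\label{ep2}
\end{align}

A vector of $\fC_{k-1}$ that is annihilated by $(Z_{k-1}^\diff)^\top$ and by
$O_k^\imp$ lies in $\cW_k=\ker Z_k^\top$. Hence there is a matrix $L_k$ with
\begin{equation}\label{eq:L}
  Z_k^\top v=L_k\,[(Z_{k-1}^\diff)^\top v\,/\,{-O_k^\imp v}]
  \qquad\text{for all }v\in\fC_{k-1}.
\end{equation}
We fix any such matrix and define the local component and its estimate by
\begin{equation}\label{eq:z}
  z_k:=Z_k^\top e(t_k^-)=L_k[z_k^\diff/\eta_k],\qquad
  \widehat z_k:=L_k[\widehat z_k^\diff/\widehat\eta_k].
\end{equation}

\subsection{Convergence}

The system is required to be persistently determinable, in the following sense.
\begin{description}
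\item[(A-1)] There are integers $0\le q_i<p_i<p_{i+1}$, $i\ge1$, with $(q_i)$
nondecreasing and unbounded, such that \eqref{eq:sys} is
$(t_{q_i},t_{p_i}]$-determinable for every $i$.
\end{description}

\begin{Theorem}[{\citealp[Thm.~3]{TT17}}]\label{thm:main}
Let system \eqref{eq:sys}, with regular modes and $t_k\to\infty$, satisfy
\textup{(A-1)}. In the observer \eqref{eq:obs}, take
\begin{equation}\label{eq:xi}
  \xi_k=\begin{cases}
    \cR_{q_i}^{p_i}(\widehat z,\xi)&\text{if }k=p_i\text{ for some }i,\\
    0&\text{otherwise},
  \end{cases}
\end{equation}
with the estimates \eqref{eq:z}. Then there are tolerances $\eps_k>0$, independent
of the input and the initial values, such that whenever \eqref{ep1} and
\eqref{ep2} hold for all $k\ge1$,
\[
  \boxed{\lim_{t\to\infty}|\widehat x(t^+)-x(t^+)|=0.}
\]
\end{Theorem}

\begin{proof}
For a vector or matrix function $f$, let $\|f\|_j$ be the supremum of its norm on
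$(t_j,t_{j+1})$.

\emph{Superposition.} Put $d_0:=e(t_0^+)$ and $d_k:=\widehat z_k-z_k$ for $k\ge1$.
Substitute $\widehat z_k=Z_k^\top e(t_k^-)+d_k$ into \eqref{eq:xi}. Then
\eqref{eq:err} and \eqref{eq:xi} form a linear recursion that produces a function
$e$ from an \emph{arbitrary} sequence $(d_0,d_1,\dots)$, and $d_k$ does not enter
before time $t_k$. Hence
\begin{equation}\label{eq:super}
  e(t)=\sum_{k=0}^{j}\Gamma_k(t)\,d_k\qquad(t_j<t<t_{j+1}),
\end{equation}
with matrix functions $\Gamma_k$ that are bounded on each switching interval.
They depend only on the matrices and times in the recursion, and in particular not
on the tolerances.

\emph{Each response ends in finite time.} Feed the recursion a sequence whose only
nonzero term is $d_k$. Choose $m$ such that $q_i\ge k$ for all $i\ge m$. For these
$i$, the data $\widehat z_j$ with $q_i<j\le p_i$ are exact. Lemma~\ref{lem:exact}
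with $v_j=e(t_j^-)$, followed by Lemma~\ref{lem:det}, gives
\[
  e(t_{p_i}^+)=\Pi_{p_i}\bigl(e(t_{p_i}^-)-\xi_{p_i}\bigr)=0\qquad(i\ge m).
\]
By \eqref{eq:err}, a zero error stays zero until the next reset. Thus $\Gamma_k$
vanishes after $t_{p_m}$, and
\[
  w_k:=\sum_{j\ge k}\|\Gamma_k\|_j<\infty .
\]

\emph{Summation.} For $k\ge1$, put $M_k:=\|L_k\|(1+\|O_k^\imp\|)$ and choose
$\eps_k>0$ with
\begin{equation}\label{eq:eps}
  \eps_kM_kw_k\le\tfrac12 .
\end{equation}
Consider a run of the observer that meets these tolerances. Both $|e(t_{k-1}^+)|$
and $|e(t_k^-)|$ are at most $\|e\|_{k-1}$, so \eqref{ep1}, \eqref{ep2} and
\eqref{eq:z} give $|d_k|\le\eps_kM_k\|e\|_{k-1}$. By \eqref{eq:super} and
\eqref{eq:eps}, for every $N$,
\[
  \sum_{j=0}^N\|e\|_j\;\le\;\sum_{k=0}^Nw_k|d_k|
  \;\le\;w_0|d_0|+\frac12\sum_{j=0}^{N}\|e\|_j .
\]
Therefore $\sum_{j\ge0}\|e\|_j\le2w_0|e(t_0^+)|$, and so $\|e\|_j\to0$. Since
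$|e(t^+)|\le\|e\|_j$ for $t\in[t_j,t_{j+1})$, the theorem follows.
\end{proof}

\begin{Remark}[Size of the tolerances]
Condition \eqref{eq:eps} is explicit, since $\Gamma_k$ is found by running the
recursion for finitely many steps. It does not force $\eps_k\to0$: a single
tolerance serves for all $k$ whenever $\sup_kM_kw_k<\infty$. This is the case if
the modes, the durations $\tau_k$, the windows and the chosen matrices repeat with
a common period, because $M_kw_k$ is then eventually periodic.
\end{Remark}

\begin{Remark}[Prescribed rates]
Given weights $\gamma_j>0$, replace $\|\cdot\|_j$ by $\gamma_j\|\cdot\|_j$ and $M_k$
by $M_k/\gamma_{k-1}$ in the proof. The sums $w_k$ are still finite, so the new
tolerances give $\sum_j\gamma_j\|e\|_j\le2w_0|e(t_0^+)|$. The choice
$\gamma_j=\me^{\lambda(t_{j+1}-t_0)}$ yields exponential convergence at any
prescribed rate $\lambda>0$, with tolerances that depend on $\lambda$.
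\end{Remark}

\section{Conclusions}

The convergence theorem of Tanwani and Trenn follows from three facts: the resets
are linear, a reset computed from exact data removes the error, and every
measurement eventually drops out of the windows. Beyond this, the arrangement of
the windows plays no role, and any other linear reset that is exact in this sense
can be used in place of \eqref{eq:rec}. Under detectability alone a response need
not end in finite time, so the proof as given does not cover the setting of
\citet{TT19}.

\appendix
\section{Comparison with the Original Formulas}\label{app:same}

We check that Theorem~\ref{thm:main} covers the observer of \citet{TT17} for every
choice of its matrices. All references are to the arXiv version. Hypotheses (A-1),
\eqref{ep1} and \eqref{ep2} are those of that paper. It also states (A-1) as the
inclusion $\cQ_{q_i}^{p_i}\subseteq\ker\Pi_{p_i}$, which is the only consequence of
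determinability used above.

\emph{Local estimates.} That paper takes orthonormal bases $Z_{k-1}^\cons$ of
$\fC_{k-1}^\perp$ and $Z_k^\imp$ of $(\ker O_k^\imp)^\perp$, and matrices
$U_k,U_k^\imp$ with
\[
  [Z_{k-1}^\cons,\ Z_{k-1}^\diff,\ Z_k^\imp]\,U_k=Z_k,\qquad
  -(O_k^\imp)^\top U_k^\imp=Z_k^\imp .
\]
Its estimate is \eqref{eq:z} with $L_k[a/b]:=U_k^\top[0/a/(U_k^\imp)^\top b]$. This
matrix satisfies \eqref{eq:L}, because $(Z_{k-1}^\cons)^\top$ vanishes on
$\fC_{k-1}$.

\emph{Corrections.} Drop the subscript $q$, and put $F^{q+1}:=I$ and, for $k>q+1$,
\[
  F^k:=(U^k)^\top[I/0],\qquad
  H^k:=(U^k)^\top[0/(\Theta^{k-1})^\top\Phi_{k-1}],\qquad
  G^k:=H^kP^{k-1}.
\]
Then \eqref{eq:rec} says that $r_k=P^k\psi^k$, where $\psi^{q+1}=\widehat z_{q+1}$
and $\psi^k=F^k\widehat z_k+G^k\psi^{k-1}-H^k\xi_{k-1}$. This is the recursion in
\citet[Sec.~6]{TT17}. Expanding it, with empty products equal to $I$, gives
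\[
  \cR_q^p(\widehat z,\xi)=
  \underbrace{P^p\sum_{k=q+1}^{p}G^p\cdots G^{k+1}F^k\widehat z_k}_{\cO_q^p(\widehat z)}
  \;-\;
  \underbrace{P^p\sum_{k=q+1}^{p-1}G^p\cdots G^{k+2}H^{k+1}\xi_k}_{\Xi_q^{p-1}(\xi)} ,
\]
which is the correction $\cO_q^p-\Xi_q^{p-1}$ of the original theorem.

\emph{A misprint.} The expression for $\cO_q^p$ agrees with the printed one. The
expansion of $\Xi_q^{p-1}$, however, is printed as
$\sum_{k=q+1}^{p-1}H^p\cdots H^{k+2}\xi_k$. Both versions vanish when no reset falls
strictly inside the window, but in general the printed one does not match the
recursion from which it is derived. Taken literally, it would make the theorem
false. Let every mode be the scalar system $\dot x=0$, $y=x$. Take
$(q_i,p_i)=(i-1,i+1)$, $Z_k=P^k=\Theta^k=1$, $U^k=[1/0]$ and exact estimates. The
printed formula gives $\xi_p=e(t_p^-)-\xi_{p-1}$ for $p\ge2$, and therefore
$e(t_{p+1}^+)=e(t_{p-1}^+)-e(t_p^+)$. Starting from $e(t_0^+)=1$, the errors are
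$1,1,0,1,-1,2,-3,5,\dots$, which diverge. The recursion \eqref{eq:rec} gives
$\xi_p=e(t_p^-)$ instead, and the error is zero after $t_2$.

\end{document}
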